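\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\Int}{int}
\allowdisplaybreaks

\begin{document}

\title{\Large\bf Multi-rate Periodic Safety of Smooth Strongly Accessible Systems with Order-Optimal Precision under Small Unmatched Disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study periodic safety for smooth control-affine systems with bounded inputs, unmatched disturbances of size $\eps$, and measurement errors of size $\eta$. We assume that the strong accessibility rank condition holds at the planner's waypoints with Lie brackets of length at most $r$, and that consecutive waypoints can be joined in open loop with some slack. We combine a model predictive planner with a quadratic program built on a time-varying fixed-time barrier function. For small $\eps$ and $\eta$, both levels remain feasible, and periodic safety holds with the target set tightened by only $O(\eps^{r/(r-1)}+\eta)$. No neighborhood of a waypoint has to be controlled invariant. If brackets of length $r$ are needed at a waypoint and $\eta\le\eps$, then no causal controller reaches it with a better order of precision. For mechanical systems, a full-state tracking tube needs a radius of order at least $\eps$.
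\end{abstract}

\section{Introduction}
Many tasks constrain a system loosely at all times and tightly at scheduled instants. Garg, Cosner, Rosolia, Ames and Panagou \cite{garg} formalized this as \emph{periodic safety}: the state stays in a set $\X$ and lies in a subset $\X_T$ at every multiple of a period $T$. When the inputs are bounded and the model is uncertain, a basic question is how small $\X_T$ can be.

Safety constraints are commonly enforced by quadratic programs (QPs) based on control barrier functions \cite{ames}. Deadlines can be imposed through fixed-time (FxT) stability \cite{polyakov} or through gains that grow as the deadline approaches \cite{song}. The recent works \cite{gadginmath,li} give conditions under which a chosen barrier function meets a deadline with bounded inputs. The related property of recurrence is certified in \cite{liu}. It is enforced in \cite{vanwijk}, for undisturbed systems, by a backup controller that is assumed to return the state in time.

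A second line of work places a planner above a tracking controller and tightens the planner's constraints by a bound on the tracking error \cite{mayne,herbert,singh,rosolia,stamouli}. In particular, \cite{csomay} treats feedback linearizable systems with input bounds and unmatched disturbances, using a tube whose radius is proportional to the disturbance bound $\eps$. The result closest to ours is \cite[Theorem~1]{garg}. It shows that model predictive control (MPC) and a FxT barrier QP achieve periodic safety if a ball around each waypoint is controlled invariant, and if the QP solution is continuous and has a small slack along the closed-loop trajectory. The first hypothesis fails for a mechanical system at any waypoint with nonzero velocity (Remark~\ref{rem:ball}). The second refers to the closed loop that is being designed. Uncertainty is left there as future work.

In this work, we obtain the conclusion of that theorem without these two hypotheses and in the presence of small disturbances and measurement errors. We make two contributions. First, under a rank condition with brackets of length at most $r$ and an open-loop reachability condition, we show that tightening $\X_T$ by $O(\eps^{r/(r-1)}+\eta)$ suffices, where $\eta$ bounds the measurement error (Theorem~\ref{th:main}). The system may have drift and need not be small-time locally controllable. Second, we prove a matching lower bound for all causal controllers, valid when $\eta\le\eps$ at waypoints where length $r$ is needed (Theorem~\ref{th:lower}). For a fully actuated mechanical system with exact measurements, the optimal precision is thus of order $\eps^2$, while a full-state tube has radius of order at least $\eps$ (Proposition~\ref{prop:tube}). Our hypotheses are not implied by those of \cite{garg}: we need smooth dynamics, and our low-level controller has a clock and an internal state.

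The construction draws on several classical ideas. These are control with a guide \cite{krasovskii}, lifting to a free nilpotent group \cite{rothschild} and its use for steering \cite{chitour}, linearization along a nonsingular trajectory \cite{coron,sontag}, Gramian-based stabilization \cite{cheng}, and rescaling by the time to go \cite{song}. Oscillations are used in \cite{morin} to reject perturbations of driftless systems, and guaranteed miss distances are classical in linear pursuit games \cite{gutman}. Our exponent reflects the ball-box scaling of sub-Riemannian geometry \cite{bellaiche,jean}. To our knowledge, the self-similar barrier function below and the two-sided bound for nonlinear systems with drift are new.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and its operator norm, $\Ball$ for the closed unit ball, $\oplus$ and $\ominus$ for the Minkowski sum and Pontryagin difference, and $s_+=\max\{s,0\}$. For $r=1$, the expression $\eps^{r/(r-1)}$ means $0$. The constant $C$ may change from line to line.

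\section{Problem formulation}
\noindent\textbf{System Model:} The plant and its measurement are
\begin{equation}\label{eq:plant}
\dot x=F(x,u)+w,\qquad y=x+\nu,
\end{equation}
where $x\in\R^n$, $F(x,u)=f(x)+\sum_{k=1}^m u_kg_k(x)$, and $f,g_1,\dots,g_m$ are $C^\infty$. The input set $\U\subset\R^m$ is a compact convex polytope with nonempty interior. The signals $w,\nu$ are unknown and measurable, with $|w(t)|\le\eps\le1$ and $|\nu(t)|\le\eta\le1$ for all $t$. The \emph{nominal} plant has $w=0$. The safe set $\X$ is compact, and $L$ is a Lipschitz constant of $F(\cdot,u)$ on $\X\oplus\Ball$ for all $u\in\U$.

A \emph{causal controller} is any rule, possibly dynamic or set-valued, that produces inputs in $\U$ from the measurements received so far. We require that closed-loop solutions can be continued while they are in $\X$, however $w$ and $\nu$ continue. Solutions are in the sense of Carath\'eodory, and all guarantees refer to every solution.

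\begin{definition}[\textbf{Periodic safety}, after \cite{garg}]
Let $\X_T\subset\X$ be closed and $T>0$. The closed loop is periodically safe from $x(0)$ if, for all admissible $w$ and $\nu$,
\begin{equation}\label{eq:spec}
x(t)\in\X\ \ \forall t\ge0,\qquad x(iT)\in\X_T\ \ \forall i=1,2,\dots
\end{equation}
The set $\X_T$ is periodically safe if this holds from every $x(0)\in\X_T$.
\end{definition}

Let $\mathcal L_k(z)\subset\R^n$ be the span of the values at $z$ of $g_1,\dots,g_m$ and of all iterated Lie brackets of $f,g_1,\dots,g_m$ of lengths $2,\dots,k$. Here $[Y,Z]=DZ\,Y-DY\,Z$. The strong accessibility rank condition \cite{sussmann} says that $\mathcal L_k(z)=\R^n$ for some $k$.

\begin{definition}\label{def:real}
A pair $(z,z')$ of points of $\Int\X$ is realizable if, for all $(t,x')$ sufficiently close to $(T,z')$ with $t<T$, some input with values in $\U$ steers the nominal plant from $z$ to $x'$ in time exactly $t$ inside $\Int\X$.
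\end{definition}

The barrier functions of \cite{garg} drive the state into a fixed set and hold it there. We use a time-varying version whose superlevel set collapses at the deadline.

\begin{definition}\label{def:fxt}
Consider a system $\dot a=\Phi(a,u)+p$, and let $\sigma\in(0,1]$ be the time left to a deadline. A function $h(\sigma,a)$, smooth in $a$ and piecewise $C^1$ in $\sigma$, is a FxT barrier function of order $r$ if there are $\alpha,\lambda,h_0>0$ such that
\begin{itemize}
\item[i)] the sets $\{a\mid h(\sigma,a)\ge0\}$ are nonempty and shrink to $\{0\}$ as $\sigma\downarrow0$;
\item[ii)] whenever $h\ge-h_0$ and $|p|\le\lambda\sigma^{r-1}$, some $u\in\U$ gives $\sigma\dot h>-\alpha h$.
\end{itemize}
Here $\dot h$ is the forward time derivative along the system, with $\dot\sigma=-1$.
\end{definition}

\section{Multi-Rate Control}
As in \cite{garg}, the input is $u=u_m+u_l$. At each time $iT$, the planner chooses a pair of waypoints and an input $u_m$ that is held for one period. The low level computes $u_l$ from a QP.

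\subsection{High-level planning}
\noindent\textbf{Reference Model:} The planner uses a model $z^+=G(z,v)$, where $G$ is continuous and $(z,v)$ lies in a compact set $\mathcal P\subset\R^n\times\R^m$. The main case is the sampled linear model $G(z,v)=\bar Az+\bar Bv$ of \cite{garg}, with $\mathcal P$ expressing bounds on $z$, $v$ and $|z^+-z|$. The set of possible waypoints is $\mathcal Z=G(\mathcal P)$.

\smallskip
\noindent\textbf{Model Predictive Control:} Given $c\ge0$, $d>0$, weights $Q,R,Q_f\succeq0$ and a closed terminal set $\X_F$, the planner solves at time $iT$
\begin{subequations}\label{eq:mpc}
\begin{align}
\min_{z_k,v_k}\ &\sum_{k=0}^{N-1}\big(z_k^\top Qz_k+v_k^\top Rv_k\big)+z_N^\top Q_fz_N\\
\text{s.t. }&z_{k+1}=G(z_k,v_k),\quad (z_k,v_k)\in\mathcal P,\\
&z_{k+1}\in\X_T\ominus c\Ball,\quad k=0,\dots,N-1,\label{eq:tight}\\
&|z_0-y(iT)|\le d,\quad z_N\in\X_F.\label{eq:init}
\end{align}
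\end{subequations}
It passes $u_m=v_0$ and $(z,z')=(z_0,z_1)$ to the low level. This is the planner of \cite{garg} with a separate radius for the initial condition. It is convex when $G$ is linear and the sets are convex.

\subsection{Low-level control synthesis}
The design uses two assumptions, both on the open-loop nominal plant.

\begin{assumption}\label{as:rank}
There is an integer $r\ge1$ such that $\mathcal L_r(z')=\R^n$ for all $z'\in\mathcal Z$.
\end{assumption}

\begin{assumption}\label{as:real}
For every $(z,v)\in\mathcal P$, the pair $(z,G(z,v))$ is realizable.
\end{assumption}

Within a period, let $s=t-iT$ and $\sigma=T-s$. The period consists of a transfer phase followed by a terminal phase.

\smallskip
\noindent\textbf{Transfer Phase:} Lemma~\ref{lem:period} provides a finite library of nominal trajectories $x^j$ on $[0,T-\tau_j]$, with inputs $u^j$ and constants $d_j>0$. It assigns an index $j$ to each pair $(z,z')$. For $s<T-\tau_j$ we impose
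\begin{equation}\label{eq:con1}
(y-x^j)^\top\big(F(y,u)-F(x^j,u^j)\big)\le L|y-x^j|^2+d_j^2 .
\end{equation}

\noindent\textbf{Terminal Phase:} Let $\fg=\fg_1\oplus\dots\oplus\fg_r$ be the free nilpotent Lie algebra of step $r$ with generators $E_0,\dots,E_m$, graded by bracket length. Fix an inner product for which the $\fg_k$ are orthogonal. The dilation $\delta_\sigma$ multiplies $\fg_k$ by $\sigma^k$ and is an automorphism of $\fg$. Let $\fn$ be the ideal generated by $E_1,\dots,E_m$, so that $\fg=\R E_0\oplus\fn$. Put
\[
E(u)=E_0+\sum_{k=1}^m u_kE_k,\qquad \psi(\zeta)=\frac{\zeta}{1-e^{-\zeta}}.
\]
The controller carries a \emph{guide} $a\in-\sigma E_0+\fn$, with dynamics
\begin{equation}\label{eq:guide}
\dot a=\psi(\ad_a)E(u)+p,\qquad p\in\fn .
\end{equation}
The series $\psi(\ad_a)$ is a finite sum because $\ad_a^r=0$. The $E_0$ component of $\dot a$ equals $1$, which agrees with $\dot\sigma=-1$. Lemma~\ref{lem:barrier} constructs for \eqref{eq:guide} a FxT barrier function of order $r$ of the form
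\begin{equation}\label{eq:h}
h(\sigma,a)=\rho^2-\zeta^\top W(\theta)^{-1}\zeta,\quad \zeta=\delta_{1/\sigma}\big(a-\bar a(\sigma)\big),
\end{equation}
where $\theta=-\log\sigma$. Let $\alpha,\lambda$ be its constants.

We next connect the guide to the plant. For $b\in\fg$, let $X_b$ be the vector field obtained by substituting $f$ for $E_0$ and $g_k$ for $E_k$. It depends linearly on $b$. For small $a$, let $\Theta_{z'}(a)$ be the image of $z'$ under the time-one flow of $X_a$. By Assumption~\ref{as:rank}, the map $J_{z'}:\fn\to\R^n$, $b\mapsto X_b(z')$, is onto. Its pseudoinverse $J_{z'}^+$ is therefore continuous on $\mathcal Z$. Set
\[
\kappa=\frac{\lambda}{\max_{z'\in\mathcal Z}|J^+_{z'}|},\qquad \mu=\frac{\kappa}{16r}.
\]
At $\sigma=\tau_j$ we initialize $a=\bar a(\tau_j)$. From then on we use
\begin{equation}\label{eq:p}
\hat x=\Theta_{z'}(a),\quad
p=\kappa\sigma^{r-1}J_{z'}^+\frac{y-\hat x}{\max\{|y-\hat x|,\mu\sigma^r\}},
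\end{equation}
and impose
\begin{equation}\label{eq:con2}
\sigma\dot h\ge-\alpha h .
\end{equation}
The correction $p$ pulls $\hat x$ toward the measured state, while \eqref{eq:con2} forces $\hat x$ to arrive at $z'$ on time. Both \eqref{eq:con1} and \eqref{eq:con2} are affine in $u$, so the low-level policy is the QP
\begin{subequations}\label{eq:qp}
\begin{align}
\min_{u_l}\ &\tfrac12|u_l|^2\\
\text{s.t. }&u=u_m+u_l\in\U,\\
&\text{\eqref{eq:con1} if }\sigma>\tau_j,\qquad\text{\eqref{eq:con2} if }\sigma\le\tau_j .
\end{align}
\end{subequations}
This policy has no slack variable and does not use $\eps$ or $\eta$.

\section{Closed-loop Properties}
The analysis has three parts.
\begin{itemize}
\item[A.] Lemmas~\ref{lem:barrier}--\ref{lem:period} show that the low level takes a fixed neighborhood of $z$ to within $O(\eps^{r/(r-1)}+\eta)$ of $z'$.
\item[B.] Theorem~\ref{th:main} deduces recursive feasibility and periodic safety.
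\item[C.] Theorem~\ref{th:lower} gives the matching lower bound.
\end{itemize}

\subsection{Fixed-Time Domain of Attraction}
We first discuss the assumptions.

\begin{remark}\label{rem:real}
Suppose that a nominal trajectory joins $z$ to $z'$ in time $T$ inside $\Int\X$, that its input stays in a compact subset of $\Int\U$, and that the linearization along it is controllable. Choose $n$ bounded input variations with independent effects at time $T$. The implicit function theorem, with the initial state and the final time as parameters, shows that $(z,z')$ and all nearby pairs are realizable.

If a trajectory merely joins $z$ to $z'$ in time $T$ inside $\Int\X$ and $\mathcal L_r(z')=\R^n$, then $(z,z'')$ is realizable for points $z''$ arbitrarily close to $z'$. Indeed, the fields $\partial_t+F(\cdot,u)$, $u\in\U$, are bracket generating near $(T,z')$. By Krener's theorem \cite{krener}, from a point of the trajectory shortly before $T$ they reach an open set within any given neighborhood. A constant input carries this set to an open set that meets $\{t=T\}$.
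\end{remark}

\begin{remark}\label{rem:ball}
Assumption~1 of \cite{garg} requires that $\frac12c^2-\frac12|x-z'|^2$ can be kept from decreasing wherever it vanishes. Let $x=(q,\dot q)$ and $z'=(q_0,\omega)$ with $\omega\ne0$. At $x=(q_0+c\omega/|\omega|,\omega)$, the derivative of this function is $-c|\omega|<0$ for every input, so that assumption fails.
\end{remark}

\begin{lemma}\label{lem:barrier}
There are $\rho>0$, a curve $\bar a(\sigma)=\delta_\sigma\bar\xi(\theta)$ in $-\sigma E_0+\fn$, and positive definite matrices $W(\theta)$ on $\fn$ such that \eqref{eq:h} is a FxT barrier function of order $r$ for \eqref{eq:guide}. The functions $\bar\xi$ and $W$ are continuous and periodic. All these objects depend only on $r$ and $\U$.
\end{lemma}

\begin{proof}
\emph{Step 1: a nonsingular input.} Let $\gamma=\exp a$ in the simply connected group of $\fg$, on which $\exp$ is a global diffeomorphism. By the formula for the differential of $\exp$, equation \eqref{eq:guide} with $p=0$ is the left-invariant system $\dot\gamma=\gamma E(u)$. If $\tilde\gamma$ is the first variation caused by an input variation $\tilde u$, then
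\[
\frac{d}{dt}\big(\tilde\gamma\gamma^{-1}\big)=\sum_{k=1}^m\tilde u_k\Ad_{\gamma}E_k .
\]
Hence the linearization is controllable on $\fn$ over an interval exactly when the span $S$ of the vectors $\Ad_{\gamma(t)}E_k$, $1\le k\le m$, over that interval equals $\fn$.

Consider piecewise constant inputs with finitely many pieces and values in $\Int\U$, started at the identity. Choose one that maximizes $\dim S$, and let $\gamma_1$ be its endpoint. No continuation enlarges $S$. Therefore
\[
\Ad_{\gamma_1}e^{t_1\ad_{E(u^1)}}\cdots e^{t_l\ad_{E(u^l)}}E_k\in S
\]
for all $l\ge0$, $1\le k\le m$, $t_1,\dots,t_l\ge0$ and $u^1,\dots,u^l\in\Int\U$. Differentiate once in each of $t_1,\dots,t_l$ at zero. The vectors $E(u)$, $u\in\Int\U$, span $\fg_1$, so the resulting brackets span $\fn$. Thus $S\supset\Ad_{\gamma_1}\fn=\fn$. The equality $S=\fn$ survives a change of initial point and a rescaling of time, since these act on $S$ by an $\Ad$ map and by a dilation.

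\emph{Step 2: a self-similar trajectory.} Play a rescaled copy of this input while $\sigma$ decreases from $2^{-l}$ to $2^{-l-1}$, for each integer $l$. This defines $\bar u(\sigma)$ with $\bar u(2\sigma)=\bar u(\sigma)$. Let $\bar a$ solve
\[
d\bar a/d\sigma=-\psi(\ad_{\bar a})E(\bar u(\sigma)),\qquad\bar a(0)=0 .
\]
The equation is triangular in the grading, so its solution is global and unique. The curve $\delta_{1/2}\bar a(2\sigma)$ solves the same problem and hence equals $\bar a(\sigma)$. Therefore $\bar\xi=\delta_{1/\sigma}\bar a$ has period $\log2$ in $\theta$.

\emph{Step 3: the barrier inequality.} Let $\xi=\delta_{1/\sigma}a$, and let a prime denote $d/d\theta=\sigma\,d/dt$. If $\Gamma$ multiplies $\fg_k$ by $k$, then
\[
\xi'=\Gamma\xi+\psi(\ad_\xi)E(u)+\omega,\qquad\omega=\sigma\delta_{1/\sigma}p .
\]
For $\sigma\le1$, the bound $|p|\le\lambda\sigma^{r-1}$ gives $|\omega|\le\lambda$. With $\zeta=\xi-\bar\xi\in\fn$ and $\tilde u=u-\bar u$, we have for bounded $\zeta$
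\[
\zeta'=A(\theta)\zeta+B(\theta)\tilde u+\omega+O(|\zeta|^2+|\zeta||\tilde u|).
\]
Here $A$ and $B$ are periodic and piecewise continuous. This linearization differs from that of Step~1 by invertible changes of state and time, so it is controllable over each dyadic interval. Let $\Psi$ be the transition matrix of $A$, fix $\beta>2\sup|A|$, and set
\[
W(\theta)=\int_\theta^\infty e^{-\beta(t-\theta)}\Psi(\theta,t)B(t)B(t)^\top\Psi(\theta,t)^\top dt .
\]
Then $W$ is continuous, periodic and positive definite, and
\[
W'=\beta W+AW+WA^\top-BB^\top .
\]
For $V=\zeta^\top W^{-1}\zeta\le1$ and $\tilde u=-\frac12B^\top W^{-1}\zeta$, it follows that
\[
V'\le-\beta V+CV^{3/2}+C\lambda V^{1/2}.
\]
Choose $\rho$ so small that $V\le2\rho^2$ implies $V\le1$, $CV^{1/2}\le\beta/2$ and $\bar u+\tilde u\in\U$. This is possible because $\bar u$ takes finitely many values, all in $\Int\U$. Then choose $\lambda>0$ with $\sqrt2\,C\lambda\le\beta\rho/4$. On $\{h\ge-\rho^2\}$ we obtain
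\[
\sigma\dot h=-V'\ge\tfrac\beta2V-\tfrac\beta4\rho^2=-\tfrac\beta2h+\tfrac\beta4\rho^2 .
\]
This is ii) of Definition~\ref{def:fxt}, with $\alpha=\beta/2$ and $h_0=\rho^2$. Property i) holds because $h(\sigma,\bar a(\sigma))=\rho^2$, and $h\ge0$ confines $\delta_{1/\sigma}a$ to a fixed bounded set.
\end{proof}

The next lemma is a form of the lifting estimate of \cite{rothschild}. It does not require the spaces $\mathcal L_k$ to have constant dimension.

\begin{lemma}\label{lem:chart}
Let $a=\delta_\sigma\xi$. Uniformly for $\xi$ in a bounded set, $z'\in\mathcal Z$ and $u\in\U$, as $\sigma\downarrow0$,
\begin{align}
\Theta_{z'}(a)=z'+O(\sigma),\quad D\Theta_{z'}(a)|_{\fn}&=J_{z'}+O(\sigma),\label{eq:chart1}\\
D\Theta_{z'}(a)\,\psi(\ad_a)E(u)-F(\Theta_{z'}(a),u)&=O(\sigma^r).\label{eq:chart2}
\end{align}
\end{lemma}

\begin{proof}
The estimates \eqref{eq:chart1} follow from smoothness, $|a|=O(\sigma)$, and $D\Theta_{z'}(0)b=X_b(z')$.

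For \eqref{eq:chart2}, put
\[
b=\sigma\psi(\ad_a)E(u)=\delta_\sigma\big(\psi(\ad_\xi)E(u)\big),
\]
and let $Y=X_a$ and $Z=X_b$. Both fields are $O(\sigma)$ in every $C^k$ norm near $\mathcal Z$. If $e^{tY}$ denotes the flow of $Y$, variation of constants gives
\[
D\Theta_{z'}(a)b=\int_0^1\big((e^{tY})_*Z\big)(\Theta_{z'}(a))\,dt .
\]
Since $\frac{d}{dt}(e^{tY})_*Z=-(e^{tY})_*[Y,Z]$, Taylor's formula yields
\[
(e^{tY})_*Z=\sum_{k=0}^{r-1}\frac{(-t)^k}{k!}\ad_Y^kZ+O(\sigma^{r+1}).
\]
Moreover, $\ad_Y^kZ=X_{\ad_a^kb}+O(\sigma^{r+1})$, because the two fields differ only by brackets of length greater than $r$, whose coefficients are $O(\sigma^{r+1})$. Integrate in $t$ and use $\sum_{k\ge0}(-\zeta)^k/(k+1)!=1/\psi(\zeta)$. This gives
\[
D\Theta_{z'}(a)b=\sigma X_{E(u)}(\Theta_{z'}(a))+O(\sigma^{r+1}),
\]
and division by $\sigma$ proves \eqref{eq:chart2}.
\end{proof}

Whenever the scalar constraint of \eqref{eq:qp} is strictly feasible, the unique minimizer depends continuously on the data. We verify strict feasibility in both phases below. The closed loop then satisfies the Carath\'eodory conditions for $\sigma>0$, so solutions exist. Since $\dot x$ is bounded on $\X$, the state extends continuously to the deadline.

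\begin{lemma}\label{lem:terminal}
Under Assumption~\ref{as:rank}, there are $\sigma_1,\eps_1,K>0$ with the following property. Let $z'\in\mathcal Z$ and $\eps,\eta\le\eps_1$. If the terminal phase starts at $\sigma=\tau\in(0,\sigma_1]$ with $|x-\Theta_{z'}(\bar a(\tau))|\le2\mu\tau^r$, then \eqref{eq:qp} remains strictly feasible, $x$ remains in $\Int\X$, and at the deadline
\begin{equation}\label{eq:miss}
|x-z'|\le K\big(\eps^{r/(r-1)}+\eta\big).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:p}, $|p|\le\lambda\sigma^{r-1}$ for every measurement. Lemma~\ref{lem:barrier} makes \eqref{eq:qp} strictly feasible while $h\ge-\rho^2$. Initially $h=\rho^2$, so \eqref{eq:con2} keeps $h$ positive for all $\sigma>0$. Thus $\delta_{1/\sigma}a$ stays in a fixed bounded set. For small $\sigma_1$, Lemma~\ref{lem:chart} applies and gives $|\hat x-z'|\le C\sigma$ and $\hat x\in\X$.

Let $e=x-\hat x$. By \eqref{eq:chart1} and \eqref{eq:chart2},
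\[
\dot e=F(x,u)-F(\hat x,u)+w-\frac{\kappa\sigma^{r-1}(e+\nu)}{\max\{|e+\nu|,\mu\sigma^r\}}+\chi,
\]
where $|\chi|\le C_1\sigma^r$ for a fixed $C_1$. Suppose that $|e|>2\mu\sigma^r+3\eta$. Then $|e+\nu|\ge\frac23|e|>\mu\sigma^r$, and
\[
\frac{e^\top(e+\nu)}{|e|\,|e+\nu|}\ge\frac{|e|-\eta}{|e|+\eta}\ge\frac12 .
\]
At almost all such times, as long as $x\in\X$,
\begin{equation}\label{eq:edot}
\tfrac{d}{dt}|e|\le L|e|+\eps+C_1\sigma^r-\tfrac\kappa2\sigma^{r-1}.
\end{equation}

Decrease $\sigma_1$ so that $(2\mu L+C_1)\sigma_1\le\kappa/8$. Put $\bar\eps=\eps+3L\eta$, and let $q$ start from $0$ at $\sigma=\tau$ and solve
\[
\dot q=Lq+\big(\bar\eps-\tfrac\kappa4\sigma^{r-1}\big)_+ .
\]
Define $M=2\mu\sigma^r+3\eta+q$. Since $2\mu r=\kappa/8$,
\begin{align*}
\dot M&\ge Lq+\bar\eps-\tfrac{3\kappa}8\sigma^{r-1}\\
&\ge LM+\eps+C_1\sigma^r-\tfrac\kappa2\sigma^{r-1}.
\end{align*}
Together with \eqref{eq:edot}, this gives $\frac{d}{dt}(|e|-M)\le L(|e|-M)$ almost everywhere on the set where $|e|>M$. Initially $|e|\le M$, so Gronwall's inequality shows that $|e|\le M$ as long as $x\in\X$.

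If $r\ge2$, the forcing term in $\dot q$ is at most $\bar\eps$ and vanishes for $\sigma\ge(4\bar\eps/\kappa)^{1/(r-1)}$. Hence
\[
q\le e^{L\sigma_1}\bar\eps\,(4\bar\eps/\kappa)^{1/(r-1)}\le C\big(\eps^{r/(r-1)}+\eta\big).
\]
If $r=1$, then $q\equiv0$ once $\eps_1$ is so small that $\bar\eps\le\kappa/4$. In both cases,
\[
|x-z'|\le C\sigma+K\big(\eps^{r/(r-1)}+\eta\big).
\]
The compact set $\mathcal Z$ lies in $\Int\X$, as Assumption~\ref{as:real} requires throughout the design. For small $\sigma_1$ and $\eps_1$, the last bound is less than the distance from $\mathcal Z$ to $\partial\X$. Thus $x$ never reaches $\partial\X$, and letting $\sigma\downarrow0$ gives \eqref{eq:miss}.
\end{proof}

\begin{lemma}\label{lem:period}
Under Assumptions~\ref{as:rank} and~\ref{as:real}, there are a finite library and constants $d,\eps_0>0$ with the following property. Let $\eps,\eta\le\eps_0$, $(z,v)\in\mathcal P$, $z'=G(z,v)$, and $|y(iT)-z|\le d$. Then \eqref{eq:qp} is feasible and $x\in\Int\X$ throughout the period, and $x((i+1)T)$ satisfies \eqref{eq:miss}.
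\end{lemma}

\begin{proof}
Fix a pair $(z,z')$ that the planner can produce. As $\tau\downarrow0$, we have $\Theta_{z'}(\bar a(\tau))\to z'$. By realizability, there is $\tau_*<\min\{\sigma_1,T\}$ such that a nominal trajectory $x^*$ joins $z$ to $\Theta_{z'}(\bar a(\tau_*))$ in time $T-\tau_*$ inside $\Int\X$. Choose $\varrho_*\in(0,\mu\tau_*^r]$ so that the closed $\varrho_*$-neighborhood of this trajectory lies in $\Int\X$. Then choose $d_*>0$ with
\[
e^{2LT}(9+4T)d_*^2<\varrho_*^2 .
\]
Say that these data \emph{serve} a planner pair $(\tilde z,\tilde z')$ if
\[
|\tilde z-x^*(0)|<d_*,\quad|\Theta_{\tilde z'}(\bar a(\tau_*))-x^*(T-\tau_*)|<\mu\tau_*^r .
\]
The served pairs form a neighborhood of $(z,z')$ in the compact set of planner pairs. A finite subcover gives the library $(x^j,u^j,\tau_j,\varrho_j,d_j)$. Assign to each pair the first entry that serves it, and set $d=\min_jd_j$.

Consider the transfer phase with entry $j$, and let $e=x-x^j$. While $|e|\le\varrho_j$, we have $x\in\Int\X$ and $y\in\X\oplus\Ball$, so $u=u^j(s)$ satisfies \eqref{eq:con1} strictly. Both sides of \eqref{eq:con1} are uniformly Lipschitz in $y$ on this set. Replacing $y$ by $x$ and including $w$ therefore gives
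\[
\tfrac12\tfrac{d}{dt}|e|^2\le L|e|^2+d_j^2+C(\eps+\eta).
\]
Take $\eps_0\le\min\{\eps_1,d,d^2/(2C)\}$. Initially $|e|\le\eta+d+d_j\le3d_j$, so
\[
|e|^2\le e^{2LT}(9+4T)d_j^2<\varrho_j^2
\]
throughout the phase. At its end,
\[
|x-\Theta_{z'}(\bar a(\tau_j))|\le\varrho_j+\mu\tau_j^r\le2\mu\tau_j^r,
\]
and Lemma~\ref{lem:terminal} applies.
\end{proof}

\subsection{MPC Recursive Feasibility and Periodic Safety}
We use the usual terminal condition.

\begin{assumption}\label{as:term}
We have $\X_F\subset\X_T\ominus c\Ball$. For each $z\in\X_F$, there is $v$ with $(z,v)\in\mathcal P$ and $G(z,v)\in\X_F$.
\end{assumption}

\begin{theorem}\label{th:main}
Let the smooth plant \eqref{eq:plant} satisfy Assumptions~\ref{as:rank} and~\ref{as:real}. There are constants $d,K,\eps_0>0$ and a low-level policy \eqref{eq:qp}, all independent of $\eps$, $\eta$, $\X_T$, $\X_F$ and $N$, with the following property. Let $0\le\eps,\eta\le\eps_0$, set
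\begin{equation}\label{eq:c}
c=K\big(\eps^{r/(r-1)}+\eta\big),
\end{equation}
and let Assumption~\ref{as:term} hold. If \eqref{eq:mpc} is feasible at $t=0$, then for all admissible $w$ and $\nu$, problems \eqref{eq:mpc} and \eqref{eq:qp} remain feasible, $u(t)\in\U$, and the periodic safety constraints \eqref{eq:spec} hold.
\end{theorem}

\begin{proof}
Take the constants of Lemmas~\ref{lem:terminal} and~\ref{lem:period}, and decrease $\eps_0$ so that $c+\eta\le d$. We follow the shifting argument of \cite{mayne,garg}.

Suppose that \eqref{eq:mpc} is feasible at time $iT$. Its feasible set is compact, so it has a solution $(z_0,\dots,z_N)$, $(v_0,\dots,v_{N-1})$. By \eqref{eq:init} and Lemma~\ref{lem:period}, the QP is feasible and $x(t)\in\X$ during the period, and
\[
|x((i+1)T)-z_1|\le c .
\]
By \eqref{eq:tight}, this gives $x((i+1)T)\in\X_T$. It also gives $|y((i+1)T)-z_1|\le c+\eta\le d$.

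Assumption~\ref{as:term} provides $v_N$ with $(z_N,v_N)\in\mathcal P$ and $z_{N+1}=G(z_N,v_N)\in\X_F\subset\X_T\ominus c\Ball$. Hence $(z_1,\dots,z_{N+1})$, $(v_1,\dots,v_N)$ is feasible at time $(i+1)T$. Induction on $i$ completes the proof.
\end{proof}

In the setting $\eps=\eta=0$ of \cite{garg}, we have $c=0$. Each waypoint is then reached exactly, and $\X_T$ is not tightened at all.

\subsection{Optimality of the Precision}
We use the existence of privileged coordinates \cite[Sec.~4]{bellaiche}, \cite[Sec.~2.1]{jean} in the following form. Let $Y_1,\dots,Y_l$ be smooth vector fields. Suppose that their brackets of length at most $r$ span the whole space at a point $q$, while those of length at most $r-1$ do not. Then there is a smooth function $\varphi$ near $q$, with $\varphi(q)=0$ and $d\varphi(q)\ne0$, such that
\begin{equation}\label{eq:priv}
|\varphi(q')|\le Cs^r
\end{equation}
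whenever $s$ is small and $q'$ is reached from $q$ along a path with velocity $\sum_k\omega_k(t)Y_k$ and $\int|\omega|\,dt\le s$.

\begin{theorem}\label{th:lower}
Let $z\in\X$. Suppose that, from some initial state, a causal controller keeps $x$ in $\X$ and guarantees $|x(T)-z|\le c$ for all admissible $w$ and $\nu$. Then, for all sufficiently small $\eps$:
\begin{itemize}
\item[i)] if $r\ge2$ and $\mathcal L_{r-1}(z)\ne\R^n$, then $c\ge k_0\,\eps^{r/(r-1)}$, even when $\eta=0$;
\item[ii)] $c\ge k_0\min\{\eps,\eta\}$.
\end{itemize}
The constant $k_0>0$ and the threshold on $\eps$ do not depend on the controller or the initial state.
\end{theorem}

\begin{proof}
i) On the space of pairs $(t,x)$, consider the fields
\[
Y_0=\partial_t+f,\quad g_1,\dots,g_m,\quad Z_k=(t-T)^{r-1}\partial_{x_k},
\]
where $1\le k\le n$. At $q=(T,z)$, every bracket of length at most $r-1$ that involves some $Z_k$ vanishes, because it contains at most $r-2$ derivatives of $Z_k$. The brackets of length at most $r-1$ therefore span $\R Y_0+(\{0\}\times\mathcal L_{r-1}(z))$, a proper subspace. Since $\ad_{Y_0}^{r-1}Z_k(q)=(r-1)!\,\partial_{x_k}$, those of length at most $r$ span $\R^{1+n}$.

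Let $\varphi$ be as in \eqref{eq:priv}. Following $Y_0$ and using $r\ge2$ shows that $d\varphi(q)Y_0=0$. As $d\varphi(q)\ne0$, the vector $\ell=\nabla_x\varphi(q)$ is nonzero. Scale $\varphi$ so that $|\ell|=1$.

We may assume $c\le\eps$. Fix a small $\sigma>0$ and take $\nu=0$. Consider two solutions that coincide up to time $T-\sigma$ with $w=0$, and then continue with $w=\pm\eps\ell$. Denote them by $x^\pm$ and their inputs by $u^\pm$. Follow $x^-$ backward from $T$ to $T-\sigma$, and then $x^+$ forward to $T$. This gives a path $\pi$ on $[0,2\sigma]$ with
\[
\frac{d\pi}{ds}=\eps\ell+\begin{cases}-F(\pi,u^-(T-s)),&s<\sigma,\\ F(\pi,u^+(T-2\sigma+s)),&s>\sigma.\end{cases}
\]
Let $\bar\pi$ solve the same equation without the term $\eps\ell$, starting from $z$. Gronwall's inequality gives $|\pi-\bar\pi|\le C(c+\eps\sigma)$. Both endpoints of $\pi$ are within $c$ of $z$, so integrating the difference of the two equations yields
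\[
\bar\pi(2\sigma)-z=-2\eps\sigma\ell+O(c+\eps\sigma^2).
\]
By Taylor's formula,
\[
\varphi(T,\bar\pi(2\sigma))=-2\eps\sigma+O(c+\eps\sigma^2).
\]
On the other hand, $(T,\bar\pi(2\sigma))$ is reached from $q$ along $Y_0,g_1,\dots,g_m$ with bounded coefficients in time $2\sigma$. By \eqref{eq:priv}, there is a constant $C_2$ such that
\[
2\eps\sigma\le C_2(\sigma^r+c+\eps\sigma^2).
\]
Choose $\sigma=(\eps/(2C_2))^{1/(r-1)}$. Then $C_2\sigma^r=\eps\sigma/2$, and $C_2\sigma\le1/2$ for small $\eps$. Hence $c\ge\eps\sigma/C_2$, which proves i).

ii) Let $(x^0,u^0)$ be a solution with $w=\nu=0$. Take $b\in\R^n$ with
\[
|b|=\min\{1,(L+1/T)^{-1}\}\min\{\eps,\eta\}.
\]
Each curve $x^0(t)\pm(t/T)b$ solves \eqref{eq:plant} on $[0,T]$ with input $u^0$ and a disturbance of norm at most $(L+1/T)|b|\le\eps$. With $\nu=\mp(t/T)b$, it produces the measurement $x^0$. Both curves are therefore closed-loop solutions. Their endpoints are $2|b|$ apart, so $c\ge|b|$.
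\end{proof}

Applying i) with $r+1$ in place of $r$ shows that Assumption~\ref{as:rank} is necessary for the precision \eqref{eq:miss}. The two theorems also determine how often the low level must receive measurements.

\begin{corollary}\label{cor:sharp}
Let $(z,z)$ be realizable, and let $r$ be the least integer with $\mathcal L_r(z)=\R^n$, assumed to exist. Suppose that $y$ is available only at multiples of $\Delta$, where $T/\Delta$ is an integer, or continuously, which we write as $\Delta=0$. The input may vary between samples. Let $c^*$ be the infimum of the radii $c$ for which some causal controller makes $z\oplus c\Ball$ periodically safe. There is $C>0$ such that, for $0\le\eta\le\eps$ and small $\eps$ and $\Delta$,
\[
C^{-1}c^*\le\eps^{r/(r-1)}+\eps\Delta+\eta\le Cc^* .
\]
\end{corollary}

\begin{proof}
Between samples, propagate the last measurement by $\dot y=F(y,u)$. While $x\in\X$, this gives $|y-x|\le e^{L\Delta}(\eta+\eps\Delta)$. Apply Theorem~\ref{th:main} with this error bound, $\mathcal P=\{(z,0)\}$, $G\equiv z$, $\X_F=\{z\}$ and $\X_T=z\oplus c\Ball$. The planner is feasible from every point of $\X_T$, because $c$ plus the error bound is at most $d$. This proves the first inequality.

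For the second, Theorem~\ref{th:lower} accounts for the terms $\eps^{r/(r-1)}$ and $\eta$. For the remaining term, let $|\ell|=1$, and take $w=0$ before $T-\Delta$ and $w=\pm\eps\ell$ afterward. No sample before $T$ separates the two cases, so they admit the same input. The terminal states differ by at least $2\eps\Delta(1-L\Delta e^{L\Delta})$. For small $\Delta$, this gives $c^*\ge\eps\Delta/2$.
\end{proof}

Finally, we show that for mechanical systems this precision cannot be obtained from an error bound that holds throughout a fixed part of the period.

\begin{proposition}\label{prop:tube}
Suppose that $\ell^\top g_k\equiv0$ on $\X$ for all $k$ and some unit vector $\ell$, as holds for a position coordinate of a mechanical system. Let $z(\cdot)$ be a reference curve on an interval of length $\tau$. If, for each of the disturbances $w=\pm\eps\ell$, some trajectory stays in $\X$ and within distance $c$ of $z(t)$ on this interval, then $c\ge\eps\tau/(2+L\tau)$.
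\end{proposition}

\begin{proof}
The two trajectories satisfy $|x^+-x^-|\le2c$. Hence $\ell^\top(x^+-x^-)$ has derivative at least $2\eps-2Lc$ and changes by at most $4c$. Thus $\tau(2\eps-2Lc)\le4c$.
\end{proof}

The proposition applies to full-state tubes of constant size around a plan that is fixed during the period, as in \cite{csomay}. It also applies to any robust version of \cite{garg} that keeps the ball around a waypoint invariant.

\section{Examples}
The following examples are analytical. In each, $\eta=\Delta=0$ and $\eps\downarrow0$.

\smallskip
\noindent\textbf{A linear planner near an equilibrium:} Let $f(0)=0$, $0\in\Int\X$ and $0\in\Int\U$, and let the linearization $(A,B)$ at the origin be controllable with controllability index $r$. Since $\ad_f^lg_k(0)=(-A)^lg_k(0)$, we have $\mathcal L_r=\R^n$ near the origin. By Remark~\ref{rem:real}, all pairs near $(0,0)$ are realizable. For any $T>0$, Assumptions~\ref{as:rank} and~\ref{as:real} therefore hold for the sampled linear model on a small convex neighborhood $\mathcal P$ of the origin that does not depend on $\eps$. Assumption~\ref{as:term} holds with $\X_F=\{0\}$ whenever $c\Ball\subset\X_T$. For a four-state Segway model with controllable linearization, the planner is convex if $\X_T$ is, and $c=O(\eps^{4/3})$.

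\smallskip
\noindent\textbf{Fully actuated mechanical systems:} Here $\mathcal L_1$ consists of the velocity directions and $\mathcal L_2=\R^n$. Consider a rest state in $\Int\X$ whose holding input lies in $\Int\U$. By Remark~\ref{rem:real} and Corollary~\ref{cor:sharp}, $c^*$ is of order $\eps^2$ there. Proposition~\ref{prop:tube} limits tubes to order $\eps$.

\smallskip
\noindent\textbf{A vehicle that cannot stop:} Let $\dot x=(\cos x_3,\sin x_3,u)$ with $|u|\le1$, and let $T>4\pi$. No small ball is controlled invariant. The fields $g_1$, $[g_1,f]$ and $[g_1,[g_1,f]]$ are independent, and $\dim\mathcal L_2=2$, so $r=3$. Applying $u=4\pi/T$ and then $u=-4\pi/T$, each for half a period, traces a figure eight from $z$ back to $z$. The linearization along it is controllable because the heading varies. If $\Int\X$ contains this curve, then $c^*$ is of order $\eps^{3/2}$.

\smallskip
\noindent\textbf{A nonlinearity that helps:} Let $\dot x=(u,\,x_1,\,x_2,\,x_3+x_1^2)$ with $|u|\le1$ and $0\in\Int\X$. The linearization at the origin is a chain of four integrators, for which $c^*$ is of order $\eps^{4/3}$. For the nonlinear plant, $[g_1,[g_1,f]]=2\partial_{x_4}$ and $[[g_1,f],f]=\partial_{x_3}$. Hence $r=3$, and $c^*$ has the smaller order $\eps^{3/2}$.

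\section{Conclusions}
In this paper, we proved that an MPC planner and a barrier QP achieve periodic safety with tightening $O(\eps^{r/(r-1)}+\eta)$ for smooth plants that satisfy a rank condition and a realizability condition. This order of precision is optimal when $\eta\le\eps$ at waypoints where brackets of length $r$ are needed. The results concern small $\eps$ and $\eta$, and we have not optimized the constants or the size of the transfer library. The dimension of the guide grows exponentially with $r$. Sharp constants, smaller guides, and inputs held constant between samples remain to be studied.

\end{document}
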